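# The Value of Rejecting Unblocked Calls in Telephone Networks with Fixed Routes

Claude

*Autonomous unpublished manuscript*

*A network can sometimes reduce its loss by rejecting calls that it is able to complete. Deciding which calls to reject is a hard problem. We ask instead how much its solution can be worth. Calls are assumed to arrive in Poisson streams, to have independent exponential holding-times with a common mean, and to count equally when lost.*

*Suppose that each call has a single route and that each link carries one call at a time. We show that the policy which accepts every unblocked call loses at most $1+1/e$ times as many calls as an optimal policy. This holds for every network and every traffic, and the constant cannot be lowered. If the routes pass through groups of at most $k$ trunks, the worst ratio lies between $1+ke^{-1/k}$ and $k+1$, and thus is $k$ to within one unit. The lower bounds persist when all routes have the same length and all streams have the same rate.*

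*The proofs rest on an entropy identity that is valid for any policy, with or without a choice of routes. The identity also shows that no policy carries a load greater than the logarithm of the partition function of the realizable assignments.*

## I. INTRODUCTION

In his study of optimal routing, Beneš [1] divided the control of a network into the choice of routes and the choice of calls to accept. He settled the first part for networks with certain monotone properties. The second remained largely open. He gave small examples in which an unblocked call should be rejected, and recorded Weber's suggestion that the phenomenon is tied to routes of unequal length. He also proposed that a policy which is optimal except for rejections might be regarded as a practical solution.

That proposal raises a quantitative question. *By what factor can the loss be reduced by rejecting unblocked calls?* We study it in networks with fixed routing, where rejection is the only control. There is no evident reason for the factor to be bounded. One accepted call can block arbitrarily many others, and an uncontrolled network can stay in an inefficient group of states for an arbitrarily long time.

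Much has since been learned about admission control; see the surveys [2, 3]. The results closest to our question are of three kinds.

(*i*) Trunk reservation and related policies are known to be optimal for a single link, or asymptotically optimal in various limits [3, 4, 5]. Linear programs give lower bounds on the loss [3, 6].

(*ii*) Some policies have guarantees in arbitrary networks. That of Kamath, Palmon, and Plotkin [7] is within an additive error of the best loss probability, the error being small when capacities are large. Aminian, Niazadeh, and Nuti [8] obtain a fraction of the best carried reward, namely $1/(r+1)$ for routes of $r$ links of unit capacity. Neither type of guarantee bounds the ratio of the losses when these are small.

(*iii*) Blum, Kalai, and Kleinberg [9], and then Alon, Azar, and Gutner [10], compared the numbers of rejected calls directly. Their calls are chosen by an adversary, and their algorithms may disconnect calls in progress. The factor $k+1$, for capacity $k$, occurs for one such algorithm in [9].

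We know of no earlier bound on the ratio of the uncontrolled loss to the optimal loss that is uniform in the network and the traffic. We obtain one here, and find its exact value for links of unit capacity.

Sections II and III formulate the problem, and Section IV summarizes the results. Sections V to IX prove the upper bounds. Section X constructs networks in which rejection is valuable, and Section XI treats finite sources.

## II. ASSIGNMENTS, POLICIES, AND PROBABILISTIC ASSUMPTIONS

We use the infinite-source form of the model of [1]. There is a finite set $V$ of *classes* of calls. Attempts of class $c$ form a Poisson process of rate $\lambda_c>0$. Holding-times are exponential with unit mean, and all these processes and times are independent. The offered load is $\Lambda=\sum_c\lambda_c$.

An *assignment* is a vector $x=(x_c)$ of nonnegative integers giving the number of calls of each class in progress. The symbol $c$ also denotes the assignment consisting of one call of class $c$. We write

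$$|x|=\sum_c x_c,\qquad x!=\prod_c x_c!,\qquad \lambda^x=\prod_c\lambda_c^{x_c},\qquad \nabla_c f(x)=f(x+c)-f(x).$$

The network has finitely many states, each of which realizes an assignment. The set $S$ of realizable assignments is closed under hangups, and we assume that it contains each single call.

A *policy* is a routing matrix in the sense of [1]. Knowing the state, it completes an attempt by some available route or rejects it, possibly at random. Calls in progress are not disconnected.

Fix a policy. Let $X$ be the assignment in equilibrium and $p$ its distribution. Let $a(x,c)$ be the conditional probability, given $X=x$, that an attempt of class $c$ is completed. For every function $g$ of the assignment, equilibrium gives

$$E\sum_c\lambda_c\,a(X,c)\,\nabla_c g(X)=E\sum_c X_c\,[g(X)-g(X-c)].\tag{1}$$

We use nothing about the policy beyond (1) and the fact that $X\in S$. Policies with memory are therefore covered too, provided they have an equilibrium satisfying (1).

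Let $S'\subseteq S$ be the support of $p$. Taking for $g$ the indicator of a point outside $S'$ shows that $S'$ is closed under hangups, and that

$$p(x)\,a(x,c)>0\quad\text{implies}\quad x+c\in S'.\tag{2}$$

The rate at which calls are lost, whether blocked or rejected, is

$$L=E\sum_c\lambda_c\,[1-a(X,c)]=\Lambda-E|X|.$$

The probability of loss is $L/\Lambda$.

## III. FORMULATION OF THE REJECTION PROBLEM

A network has *fixed routing* if an attempt of class $c$ is blocked precisely when $x+c\notin S$, where $x$ is the current assignment. Such a network is *of order $k$* if a call blocked in $x$ is always blocked in some $y\le x$ with $|y|\le k$.

The main example is a network in which each class has one route through trunk groups of size at most $k$, and takes any one free trunk in each group. Order one covers connecting networks with a unique path for each call, such as banyan networks. It also covers any system in which calls exclude one another in pairs.

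For a vector $\xi\ge0$ of loads, let

$$Z(\xi)=\sum_{x\in S}\frac{\xi^x}{x!},\qquad F=\Lambda-\log Z(\lambda).$$

Thus $e^{-F}$ is the probability that independent Poisson variates with means $\lambda_c$ form a realizable assignment. Since $S$ is finite, $F>0$.

With fixed routing, the *accepting policy* completes every unblocked call. It satisfies detailed balance, with equilibrium distribution

$$\pi(x)=\frac{\lambda^x}{x!\,Z(\lambda)},\qquad x\in S.$$

We denote its loss by $L_0$. The problem is to find

$$\rho_k=\sup\,\frac{L_0}{L},$$

where the supremum is over all networks of order $k$, all loads, and all policies.

## IV. SUMMARY AND DISCUSSION

Theorem 1 states that $L\ge F$ for every policy in every network, whether or not its routing is fixed. Theorem 2 states that $L_0\le(k+1)F$ in a network of order $k$. Together they give $\rho_k\le k+1$.

For a single trunk in light traffic, $F\sim\lambda^2/2$ and $L_0\sim\lambda^2$. Comparison with $F$ alone therefore cannot improve on $\rho_1\le2$. Theorem 3, the principal result, compares the two excesses $L_0-F$ and $L-F$ with each other. Combined with the examples of Theorem 4, the results are

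$$\rho_1=1+\frac1e,\qquad\qquad k<1+ke^{-1/k}\le\rho_k\le k+1\quad(k\ge1).\tag{3}$$

We draw the following conclusions for the model of Section II.

(*i*) In a network of order one, the best use of rejection saves at most a fraction $1/(e+1)$, less than 27 percent, of the calls otherwise lost. This gives Beneš's practical proposal a sharp justification for these networks.

(*ii*) The worst case is governed by the size of the trunk groups. The upper bounds do not involve the lengths of the routes. Making the lengths equal does not lower $\rho_1$ or the lower bounds in (3).

(*iii*) No bound holds for all networks with a choice of routes. By (3), a choice among $k$ parallel trunks already allows a ratio greater than $k$.

We have not determined $\rho_k$ exactly for $k\ge2$, and we conjecture that it is $1+ke^{-1/k}$. For the finite-source index of [1], which ignores attempts involving busy terminals, our bound has an additive term. Section XI shows that some such correction is necessary.

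Two ideas in the proofs are borrowed. The first is to differentiate relative entropy along a thinning, as is done in the study of Poisson approximation and Poisson functional inequalities [11, 12, 13]. Theorem 1 can also be deduced from (1) and Wu's modified logarithmic Sobolev inequality [11], but we need the remainder term that this deduction discards. The second is to use a small part of a conflict-free set to locate a "container" that has few conflicts [14, 15]. Here the containers are fractional, and they are supplied by the policy.

## V. THINNING THE EQUILIBRIUM ASSIGNMENT

For $0<t\le1$, let $X_t$ be obtained from $X$ by retaining each call independently with probability $t$. The parameter $t$ is not time. The distribution $p_t$ of $X_t$ has support $S'$.

The probability that $x$ is thinned to $y$ is

$$b_t(x,y)=\prod_c\binom{x_c}{y_c}t^{y_c}(1-t)^{x_c-y_c}.$$

Direct calculation gives

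$$t\,\partial_t b_t(x,y)=|y|\,b_t(x,y)-\sum_c(y_c+1)\,b_t(x,y+c),\tag{4}$$

$$(y_c+1)\,b_t(x+c,y+c)=t\,(x_c+1)\,b_t(x,y).\tag{5}$$

For $y\in S'$ define

$$w_t(y,c)=E\{a(X,c)\mid X_t=y\},\qquad u_t(y,c)=\frac{(y_c+1)\,p_t(y+c)}{t\,\lambda_c\,p_t(y)}.$$

Thus $w_t\in[0,1]$ is the chance of acceptance as judged by an observer who sees only the retained calls. The number $u_t$ measures how readily a further call appears as $t$ increases. It can exceed one.

By (2), $w_t(y,c)>0$ implies $y+c\in S'$, and hence $u_t(y,c)>0$. In particular,

$$w_t(y,c)=0\quad\text{if}\quad y+c\notin S.\tag{6}$$

We abbreviate

$$\langle\varphi\rangle=E\sum_c\lambda_c\,\varphi(X_t,c),$$

the value of $t$ being understood. Terms with a vanishing factor $u_t$ or $w_t$ are taken to be zero.

*Lemma 1: For $0<t<1$ and any function $f$,*

$$\frac{d}{dt}Ef(X_t)=\langle u_t\nabla f\rangle=\langle w_t\nabla f\rangle.\tag{7}$$

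*Further, $\langle u_t\rangle=\langle w_t\rangle=\Lambda-L$, and*

$$\partial_t w_t(y,c)=-\sum_{c'}\lambda_{c'}\,u_t(y,c')\,[w_t(y+c',c)-w_t(y,c)].\tag{8}$$

*Proof:* By (4),

$$t\frac{d}{dt}Ef(X_t)=\sum_{y,c}(y_c+1)\,p_t(y+c)\,\nabla_c f(y)=t\langle u_t\nabla f\rangle.$$

Next put $g(x)=\sum_y b_t(x,y)f(y)$ in (1). An added call is retained with probability $t$, so

$$\nabla_c g(x)=t\sum_y b_t(x,y)\nabla_c f(y).$$

The left side of (1) is therefore $t\langle w_t\nabla f\rangle$. By (5), the right side is

$$E\sum_{y,c}t\,X_c\,b_t(X-c,y)\nabla_c f(y)=\sum_{y,c}(y_c+1)\,p_t(y+c)\nabla_c f(y)=t\langle u_t\nabla f\rangle.$$

This proves (7). The choice $f(y)=|y|$ gives $\langle u_t\rangle=\langle w_t\rangle$, and $\langle w_t\rangle=\Lambda-L$ by the definition of $w_t$.

Finally, fix $c$. Both $p_t(y)$ and $p_t(y)w_t(y,c)$ are linear combinations of the $b_t(x,y)$ with coefficients independent of $t$ and $y$. Both therefore satisfy the differential equation (4). The quotient rule gives (8). ∎

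For $r,s\ge0$ let

$$\eta(r)=-r\log r,\qquad d(r,s)=r\log\frac rs-r+s,$$

with $\eta(0)=0$ and $d(0,s)=s$. Then $d\ge0$, and $\eta\ge0$ on $[0,1]$.

*Lemma 2: For every policy,*

$$L-F\ \ge\ \int_0^1\big\langle\eta(w_t)+d(w_t,u_t)\big\rangle\,dt.\tag{9}$$

*For the accepting policy in a network with fixed routing, $u_t=w_t$ and*

$$L_0-F=\int_0^1\langle\eta(w_t)\rangle\,dt.\tag{10}$$

*Proof:* Let $\mu_t(y)=e^{-t\Lambda}(t\lambda)^y/y!$. Put $f_t=\log(p_t/\mu_t)$ on $S'$, and $f_t=0$ elsewhere. The relative entropy

$$H(t)=Ef_t(X_t)$$

is continuous on $(0,1]$. As $t\to0$, each $f_t(y)$ has a finite limit, $f_t(0)\to0$, and $p_t(0)\to1$. Hence $H(0+)=0$.

When $y$ and $y+c$ both lie in $S'$, we have $\nabla_c f_t(y)=\log u_t(y,c)$. Also, since $\sum_y\partial_t p_t(y)=0$,

$$E(\partial_t f_t)(X_t)=\Lambda-\frac{E|X_t|}{t}=L.$$

Using (7), and then $\langle u_t\rangle=\langle w_t\rangle$, we obtain

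$$H'(t)=L+\langle w_t\log u_t\rangle=L-\big\langle\eta(w_t)+d(w_t,u_t)\big\rangle.$$

The integral in (9) is therefore exactly $L-H(1)$. By Jensen's inequality,

$$H(1)=-E\log\frac{\mu_1(X)}{p(X)}\ \ge\ -\log\mu_1(S')\ \ge\ -\log\mu_1(S)=F.$$

This proves (9).

For the accepting policy, $p=\pi=e^F\mu_1$ on $S$, so $H(1)=F$. Detailed balance reads $(x_c+1)\pi(x+c)=\lambda_c\pi(x)a(x,c)$. Together with (5) it gives

$$(y_c+1)\,p_t(y+c)=t\lambda_c\sum_x\pi(x)\,a(x,c)\,b_t(x,y).$$

That is, $u_t=w_t$, and (10) follows. ∎

## VI. TWO COMPARISONS WITH THE PARTITION FUNCTION

The first consequence of Lemma 2 places no restriction on the routing.

*Theorem 1: In any network as in Section II, every policy has $L\ge F$. Equivalently, its carried load satisfies*

$$E|X|\le\log Z(\lambda).$$

*Proof:* The integrand in (9) is nonnegative. ∎

*Theorem 2: In a network of order $k$, we have $L_0\le(k+1)F$. Hence $L_0\le(k+1)L$ for every policy.*

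*Proof:* Use the accepting policy. Since $L_0=\langle1-w_t\rangle$ and $1-r-\eta(r)=d(r,1)$, formula (10) can be written

$$F=\int_0^1\langle d(w_t,1)\rangle\,dt.$$

By (6), $d(w_t(y,c),1)=1$ whenever $c$ is blocked in $y$. If $c$ is blocked in $X$, some $k$ or fewer calls of $X$ suffice to block it. They are all retained with probability at least $t^k$. Thus

$$\langle d(w_t,1)\rangle\ \ge\ \sum_c\lambda_c\Pr\{X_t+c\notin S\}\ \ge\ t^kL_0.$$

Integrate over $t$, and apply Theorem 1. ∎

## VII. NETWORKS OF ORDER ONE: THE ACCEPTING POLICY

In this section and the next two, the network has order one. We say that $c$ and $c'$ *conflict*, and write $c\sim c'$, if $c+c'\notin S$. The relation is symmetric. An assignment is realizable precisely when no two of its calls conflict. Since $S$ is finite, every class conflicts with itself.

For a vector $\xi\ge0$ of loads define

$$\delta_c(\xi)=\sum_{c'\sim c}\xi_{c'},\qquad \Phi(\xi)=\frac12\sum_c\xi_c\log\big(1+\delta_c(\xi)\big).$$

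The function $\Phi$ measures the amount of conflict within the traffic $\xi$. It is nondecreasing in each component.

Let $m(\xi)$ be the load carried by the accepting policy when $\xi$ is offered, classes of zero load being omitted. Put

$$D(\xi)=\log Z(\xi)-m(\xi).$$

In particular, $D(\lambda)=L_0-F$.

*Lemma 3: $D(\xi)\le\Phi(\xi)$.*

*Proof:* Apply (10) with $\xi$ in place of $\lambda$. Given $X_t=y$, the remainder $z=X-y$ has probability proportional to

$$\frac{((1-t)\xi)^z}{z!}\qquad\text{on}\qquad\{z:\ y+z\in S\}.$$

If $c$ is blocked in $y$, then $\eta(w_t(y,c))=0$. Otherwise $w_t(y,c)$ is the probability that $z$ has no call conflicting with $c$. Deleting all such calls from $z$ preserves the condition $y+z\in S$. The total weight of all admissible $z$ is therefore at most $e^{(1-t)\delta_c(\xi)}$ times the weight of those without such calls. Hence

$$w_t(y,c)=e^{-\beta}\quad\text{with}\quad0\le\beta\le(1-t)\,\delta_c(\xi).$$

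Now $\log(1+s)\ge2s/(2+s)$ for $s\ge0$, so

$$\eta(e^{-\beta})=\beta e^{-\beta}\le\frac{\beta}{1+\beta}\le\frac12\log(1+2\beta).$$

It follows from (10) and the concavity of the logarithm that

$$D(\xi)\le\frac12\sum_c\xi_c\int_0^1\log\big(1+2(1-t)\delta_c(\xi)\big)\,dt\le\Phi(\xi).\qquad∎$$

The next lemma allows any part of the traffic to be removed before $\Phi$ is computed, at a charge of $1/e$ per unit of load. We write $\lambda\theta$ for the vector $(\lambda_c\theta_c)$.

*Lemma 4: For every $\theta\in[0,1]^V$,*

$$L_0-F\ \le\ \frac1e\sum_c\lambda_c(1-\theta_c)+\Phi(\lambda\theta).\tag{11}$$

*Proof:* Put $\xi=\lambda\theta$ and $\zeta=\lambda-\xi$. For $y\in S$, obtain $\xi^{(y)}$ from $\xi$ by setting to zero the load of every class that conflicts with a call of $y$. The binomial theorem gives

$$Z(\lambda)=\sum_{y+z\in S}\frac{\zeta^y}{y!}\,\frac{\xi^z}{z!}=\sum_{y\in S}\frac{\zeta^y}{y!}\,Z(\xi^{(y)}).$$

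Normalize the terms of the double sum to form a distribution of pairs $(y,z)$. Then $y+z$ has distribution $\pi$, and $y$ has distribution

$$\nu(y)=\frac{\zeta^y\,Z(\xi^{(y)})}{y!\,Z(\lambda)}.$$

Given $y$, the vector $z$ has the equilibrium distribution of the accepting policy for the loads $\xi^{(y)}$. Consequently

$$m(\lambda)=\sum_y\nu(y)\big[|y|+m(\xi^{(y)})\big].$$

For each $y$ with $\nu(y)>0$,

$$\log Z(\lambda)=\log Z(\xi^{(y)})+\log\frac{\zeta^y}{y!\,\nu(y)}.$$

Average this over $\nu$ and subtract $m(\lambda)$, to obtain

$$D(\lambda)=\sum_y\nu(y)\,D(\xi^{(y)})+\sum_y\nu(y)\log\frac{(\zeta/e)^y}{y!\,\nu(y)}.$$

The first sum is at most $\Phi(\xi)$, by Lemma 3 and the monotonicity of $\Phi$. By Jensen's inequality, the second is at most

$$\log\sum_{y\ge0}\frac{(\zeta/e)^y}{y!}=\frac1e\sum_c\zeta_c.\qquad∎$$

## VIII. NETWORKS OF ORDER ONE: AN ARBITRARY POLICY

We now show that any policy provides good choices of $\theta$ in (11), namely the vectors $w_t(y,\cdot)$. The reason is as follows. Suppose the traffic that the observer expects to be accepted contains many conflicts. Then a newly revealed call will often reduce some acceptance probability to zero, and such jumps contribute to the right side of (9).

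*Lemma 5: For every policy in a network of order one,*

$$L-F\ \ge\ \int_0^1 2t\;E\,\Phi\big(\lambda w_t(X_t,\cdot)\big)\,dt.\tag{12}$$

*Proof:* Let $G(t)=\langle\eta(w_t)\rangle$. For $0<t<1$, we have $w_t(y,c)>0$ precisely when $p(x)a(x,c)>0$ for some $x\ge y$. So if $w_t(y,c)=0$, the same is true for all other $t\in(0,1)$ and all larger $y\in S'$. Such pairs $(y,c)$ contribute nothing to the following calculation, and $G$ is continuously differentiable on $(0,1)$.

For $r>0$ and $r'\ge0$,

$$\eta(r')-\eta(r)-\eta'(r)(r'-r)=-d(r',r).$$

Differentiate $E\,\eta(w_t(X_t,c))$, using the first equality of (7) for the change in the distribution of $X_t$, and (8) for the change in $w_t$. Summing over $c$ gives

$$-G'(t)=E\sum_{c,c'}\lambda_c\lambda_{c'}\,u_t(X_t,c')\;d\big(w_t(X_t+c',c),\,w_t(X_t,c)\big).$$

All the terms are nonnegative. If $c\sim c'$, then $w_t(X_t+c',c)=0$ by (6), and the last factor equals $w_t(X_t,c)$. Keep only these terms, and put

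$$\Delta_t(y,c)=\delta_c\big(\lambda w_t(y,\cdot)\big).$$

Since conflict is symmetric, the result is

$$-G'(t)\ge\langle u_t\Delta_t\rangle.$$

Because $G\ge0$, it follows that $G(s)\ge\int_s^1\langle u_t\Delta_t\rangle\,dt$. Hence

$$\int_0^1G(s)\,ds\ \ge\ \int_0^1t\,\langle u_t\Delta_t\rangle\,dt.$$

Substitute this in (9), and multiply the nonnegative term $d(w_t,u_t)$ there by $t\le1$. We find

$$L-F\ \ge\ \int_0^1t\,\big\langle u_t\Delta_t+d(w_t,u_t)\big\rangle\,dt.$$

Finally,

$$u\Delta+d(w,u)-w\log(1+\Delta)=d\big(w,(1+\Delta)u\big)\ge0.$$

The last integrand is therefore at least

$$t\,\langle w_t\log(1+\Delta_t)\rangle=2t\,E\,\Phi\big(\lambda w_t(X_t,\cdot)\big).\qquad∎$$

## IX. THE BOUND FOR NETWORKS OF ORDER ONE

*Theorem 3: In a network of order one, with any loads, every policy satisfies*

$$L_0\le\Big(1+\frac1e\Big)L.$$

*Proof:* Form $X_t$ and $w_t$ from the given policy. Inequality (11) holds with $\theta=w_t(y,\cdot)$ for every $t$ and every $y\in S'$. Average it over $y$ with distribution $p_t$. Since $\langle1-w_t\rangle=L$, this gives

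$$L_0-F\le\frac Le+E\,\Phi\big(\lambda w_t(X_t,\cdot)\big).$$

Now average over $t\in(0,1)$ with density $2t$. By Lemma 5,

$$L_0-F\le\frac Le+(L-F).\qquad∎$$

## X. NETWORKS IN WHICH REJECTION IS VALUABLE

The examples contain long calls, which ought to be rejected, and short calls. Long calls hinder short ones in two ways. Each long call interferes with some short calls of its own. In addition, the first long call to enter interferes with a large common body of short calls. The common body is made almost large enough to keep the long calls out, but not quite.

*Theorem 4: Let $k\ge1$ and $\kappa<1+ke^{-1/k}$. There is a network with fixed routes through groups of $k$ trunks, and a policy for it, such that $L_0>\kappa L$. It can be arranged that all routes have the same length, that all classes have the same load, and that $L/\Lambda$ is as small as desired.*

*Proof:* Take $n$ *long* classes, each of load $\varepsilon$. All other classes are *short* and have load $\sigma\le1$. For a constant $\gamma>0$ to be chosen, let

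$$M_1=\big\lceil(k-1)!\,\sigma^{-k}\big\rceil,\qquad M_0=\big\lceil\gamma\,k!\,\sigma^{-k}\big\rceil.$$

Each long class is *paired* with $M_1$ private short classes. There are also $M_0$ common short classes, each paired with every long class. Each pair has its own group of $k$ trunks, used by its two classes only. The route of a class passes through the groups of all the pairs to which it belongs.

Put $s_j=\sum_{r=0}^j\sigma^r/r!$. By Erlang's formula, a short class having $j$ trunks to itself loses calls at rate $\sigma^{j+1}/(j!\,s_j)$. The policy that rejects all long calls and accepts all unblocked short ones therefore has

$$L=n\varepsilon+(nM_1+M_0)\frac{\sigma^{k+1}}{k!\,s_k}\ \longrightarrow\ n\varepsilon\qquad(\sigma\to0).\tag{13}$$

Now consider the accepting policy. Let $\ell_i$ be the number of calls of the $i$th long class in progress, and let $\ell^*=\max_i\ell_i$. Under $\pi$, given $\ell$, the short classes have independent truncated Poisson distributions. A private class of $i$ has $k-\ell_i$ trunks available, and a common class has $k-\ell^*$. Hence the probability of $\ell$ is proportional to

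$$\Big(\frac{s_{k-\ell^*}}{s_k}\Big)^{M_0}\prod_{i=1}^n\frac{\varepsilon^{\ell_i}}{\ell_i!}\Big(\frac{s_{k-\ell_i}}{s_k}\Big)^{M_1}.$$

As $\sigma\to0$,

$$(s_{k-1}/s_k)^{M_1}\to e^{-1/k},\qquad(s_{k-1}/s_k)^{M_0}\to e^{-\gamma},$$

while $(s_{k-j}/s_k)^{M_1}\to0$ for $2\le j\le k$. The limiting distribution of $\ell$ is thus carried by $\{0,1\}^n$. It gives weight $1$ to $\ell=0$, and weight $e^{-\gamma}(\varepsilon e^{-1/k})^{|\ell|}$ to every other $\ell$. Put

$$B=(1+\varepsilon e^{-1/k})^n.$$

The limiting probability that $\ell\ne0$ is then

$$P=\frac{e^{-\gamma}(B-1)}{1+e^{-\gamma}(B-1)}.$$

We count three kinds of loss.

(*i*) Long calls are lost at rate $n\varepsilon-E|\ell|$.

(*ii*) When $\ell_i=1$, the private classes of $i$ lose calls at the conditional rate $M_1\sigma^k/((k-1)!\,s_{k-1})$, which tends to $1$.

(*iii*) When $\ell^*=1$, the common classes lose calls at the conditional rate $M_0\sigma^k/((k-1)!\,s_{k-1})$, which tends to $k\gamma$.

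In the limit, the losses (*ii*) cancel the term $-E|\ell|$ in (*i*). Any other losses are nonnegative, so

$$\liminf_{\sigma\to0}L_0\ \ge\ n\varepsilon+k\gamma P.\tag{14}$$

Choose $\gamma=\log B-\sqrt n$, which is positive for large $n$. As $n\to\infty$ we have $P\to1$, and the ratio of the right sides of (14) and (13) tends to

$$1+\frac k\varepsilon\log\big(1+\varepsilon e^{-1/k}\big).$$

This tends to $1+ke^{-1/k}$ as $\varepsilon\to0$. So $L_0>\kappa L$ if we take $\varepsilon$ small, then $n$ large, and then $\sigma$ small.

It remains to arrange the further properties. To equalize the loads, let $\sigma=\varepsilon/q$ with $q$ an integer, and split each long class into $q$ classes on the same route. To equalize the lengths, extend the shorter routes by groups of $k$ trunks used by no other route. Such groups cause no new blocking, since each route was already limited to $k$ calls. Lastly, $\Lambda\ge nM_1\sigma\ge n$, so (13) gives $L/\Lambda\le\varepsilon+o(1)$ as $\sigma\to0$. ∎

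Theorems 2, 3, and 4, with the inequality $e^{-1/k}>1-1/k$, establish (3).

## XI. FINITE SOURCES

Consider the finite-source model of [1] for a connecting network in which each inlet-outlet pair has exactly one permitted route, and every set of disjoint routes is a state. Make each pair a class, and treat the terminals as links of unit capacity. This gives a network of order one with the same Markov process. Theorem 3 thus applies without change to the difference $\Lambda-E|X|$ between offered and carried load.

The index $Pr\{bl\}$ of [1] is different, because it counts only attempts by idle pairs. If $A\le\Lambda$ is the equilibrium rate of such attempts, then

$$Pr\{bl\}=1-E|X|/A.$$

*Corollary: In such a network, suppose that the pairs containing any one terminal have total calling rate at most $\tau$. Then the accepting policy and an arbitrary policy satisfy*

$$Pr\{bl\}_0\le\Big(1+\frac1e\Big)\big(Pr\{bl\}+2\tau\big).$$

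*Proof:* Since $A\le\Lambda$ for every policy, $Pr\{bl\}_0\le L_0/\Lambda$. Under any policy, a terminal is busy with probability at most $\tau$, so $1-A/\Lambda\le2\tau$. Therefore

$$\frac L\Lambda=1-\big(1-Pr\{bl\}\big)\frac A\Lambda\le Pr\{bl\}+2\tau.$$

Apply Theorem 3. ∎

The corollary is useful when there are many lightly loaded sources. For heavily loaded sources, no purely multiplicative bound on this index is possible.

*Example:* Take two inlets and two outlets, each pair calling at rate $\lambda$. Let the routes for $(1,1)$ and $(2,2)$ be disjoint, and let those for $(1,2)$ and $(2,1)$ share a link.

Under the accepting policy, the empty state has weight $1$, the four states with one call have weight $\lambda$ each, and the single state with two calls has weight $\lambda^2$. Thus

$$Pr\{bl\}_0=\frac{2\lambda^2}{4\lambda+4\lambda^2}=\frac{\lambda}{2+2\lambda}.$$

If $(1,2)$ and $(2,1)$ are always rejected, calls are lost only in the empty state, and

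$$Pr\{bl\}=\frac{2\lambda}{4\lambda+2\lambda^2}=\frac1{2+\lambda}.$$

The ratio is unbounded as $\lambda\to\infty$. The rejecting policy keeps the terminals busy, and so prevents most of the attempts that this index would count against it.
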